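# A One-Chain Proof of the Convergence Bounds for Greedy and Randomized Schwarz Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multiplicative Schwarz methods for symmetric positive definite variational problems, based on a finite stable splitting of a real Hilbert space and a relaxation parameter in $(0,2)$. Griebel and Oswald proved exponential energy error bounds for a weak greedy ordering of the subproblems and, in expectation, for independent sampling proportional to given local norm bounds. We obtain both estimates, with the same constants, from one chain of three inequalities followed by one average. The subproblem actually solved is compared with a randomly drawn one, and the residual of the latter is tested against the corresponding piece of a decomposition of the error. No auxiliary lemma, spectral theory, or separate calculation for the two orderings is needed.

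*Keywords:* subspace correction, multiplicative Schwarz, Gauss-Southwell, random ordering, coupling

*2020 MSC:* 65F10, 65N22, 65N55

## 1. Introduction

This note is about the proof of the main theorem of Griebel and Oswald [5]. That theorem concerns subspace correction with finitely many subproblems, where the next subproblem is selected either greedily, following Southwell [13], or at random. For stable splittings and suitably scaled updates, it bounds the error reduction per step in terms of the lower stability constant. It contains the estimates for the randomized Kaczmarz [14] and Gauss-Seidel [11] methods as special cases.

The proof in [5] has four parts. It estimates the gain of a single update, and it derives a lower bound for the sum of all squared residual norms. It then combines these two facts twice: through a comparison of maximum and mean for the greedy method, and through a conditional expectation for the random method. Frommer and Szyld [3] follow the same plan for matrices. The analyses of randomized methods in [7, 9] go through the spectrum of the additive Schwarz operator. For convex problems, Jiang, Park, and Xu [10] go through a variational description of the additive method.

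Here we draw a random index in *both* methods. The random method uses it. The greedy method ignores it, but its own choice is always at least as good, up to the weakness factor. The gain of the step can therefore be bounded from below by an expression involving only the random index. We take this expression to be affine in the residual, so that averaging simply reassembles the error from its pieces. Of the four parts above, only the first remains as a separate calculation, and the rest becomes a single average.

The ingredients have precedents. The estimate for a single update is classical and is used as in [5]. Comparing a selected index with a randomly drawn one is the safeguard in the Kaczmarz algorithm of Eldar and Needell [2], and common frameworks for greedy and random rules appear in [1, 4]. Testing local problems with scaled pieces of the error is familiar from convex optimization [12, 10], and a related step occurs in [6]. The closest precedent for this part of our argument is [10, Theorem 2.6 and Lemma 3.3]. Our contribution is to combine these devices into a proof of the full theorem that is shorter than any we know. The earlier proofs are already elementary, so the gain is one of length and structure. We claim no new convergence rate.

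Section 2 fixes the setting and states the comparison condition. Section 3 contains the theorem, its proof, and some comments. In Section 4 we check on an example that the constants are sharp.

## 2. Space Splittings and Selection Rules

Let $V\ne\{0\}$ be a real Hilbert space, of finite or infinite dimension, with scalar product $a(\cdot,\cdot)$ and norm $\|\cdot\|_a$. Given a bounded linear functional $F$, we seek the element $u\in V$ with

$$a(u,v)=F(v)\qquad\forall\,v\in V.$$

For $k=1,\dots,N$, let $V_k$ be a real Hilbert space with scalar product $a_k(\cdot,\cdot)$ and norm $\|\cdot\|_k$, and let $R_k:V_k\to V$ be a bounded linear operator. We assume that

$$V=\sum_{k=1}^N R_kV_k, \tag{1}$$

where the sum need not be direct. Two kinds of constants enter the theory. The first is the lower stability constant

$$\lambda_{\min}:=\inf_{v\neq0}\frac{\|v\|_a^2}{|||v|||^2}>0,\qquad |||v|||^2:=\inf_{v=\sum_kR_kv_k}\ \sum_{k=1}^N\|v_k\|_k^2, \tag{2}$$

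whose positivity is part of the definition of a stable splitting. The second consists of numbers $\gamma_k>0$ such that

$$\|R_kw\|_a^2\le\gamma_k\|w\|_k^2\qquad\forall\,w\in V_k,\quad k=1,\dots,N. \tag{3}$$

We set $\Gamma:=\gamma_1+\dots+\gamma_N$ and $p_k:=\gamma_k/\Gamma$.

An iterate $u^{(m)}$ has the error $e^{(m)}:=u-u^{(m)}$ and the local residuals $r_k^{(m)}\in V_k$, defined by

$$a_k(r_k^{(m)},w)=a(e^{(m)},R_kw)\qquad\forall\,w\in V_k. \tag{4}$$

We measure their size by $d_k^{(m)}:=\|r_k^{(m)}\|_k^2/\gamma_k$. Starting from a fixed $u^{(0)}\in V$, each step selects an index $i_m$ and performs the update

$$u^{(m+1)}=u^{(m)}+\frac{\omega}{\gamma_{i_m}}R_{i_m}r_{i_m}^{(m)},\qquad m\ge0. \tag{5}$$

The two methods of [5] differ only in the selection.

- The *Southwell-Schwarz iteration* with weakness parameter $\beta$ takes any $i_m$ with $d_{i_m}^{(m)}\ge\beta^2\max_kd_k^{(m)}$.
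- The *random-order Schwarz iteration* draws the $i_m$ independently, with $\mathbb P(i_m=k)=p_k$.

We treat both through the following condition on a possibly random sequence of selections.

**(C)** For each $m$ there is a random index $j_m$, independent of $u^{(m)}$ and with $\mathbb P(j_m=k)=p_k$, such that

$$d_{i_m}^{(m)}\ge\beta^2\,d_{j_m}^{(m)}.$$

The algorithm need not know $j_m$. Since $u^{(m)}$ takes at most $N^m$ values, conditioning on it is elementary.

## 3. The Convergence Theorem and Comments

Parts a) and b) below are Theorem 1 of [5].

**Theorem 1.** *Assume (1), (2), and (3), and let $0<\omega<2$ and $0<\beta\le1$. Put*

$$q_\beta:=1-\frac{\beta^2\omega(2-\omega)\lambda_{\min}}{\Gamma}.$$

*If the iteration (5) satisfies (C), then*

$$E(\|u-u^{(m)}\|_a^2)\le q_\beta^{\,m}\,\|u-u^{(0)}\|_a^2,\qquad m\ge1. \tag{6}$$

*In particular, the following holds for all $m\ge1$.*

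*a) The Southwell-Schwarz iteration satisfies $\|u-u^{(m)}\|_a^2\le q_\beta^{\,m}\|u-u^{(0)}\|_a^2$.*

*b) The random-order Schwarz iteration satisfies $E(\|u-u^{(m)}\|_a^2)\le q_1^{\,m}\|u-u^{(0)}\|_a^2$.*

**Proof.** Condition on $u^{(m)}$ and drop the index $m$. Write $e^+:=e^{(m+1)}$, $\lambda:=\lambda_{\min}$, and $\theta:=\omega(2-\omega)>0$. Fix any representation $e=\sum_kR_kv_k$. Whatever the value of $j$,

$$
\begin{aligned}
\|e\|_a^2-\|e^+\|_a^2&=\frac{2\omega}{\gamma_i}\,a(e,R_ir_i)-\frac{\omega^2}{\gamma_i^2}\,\|R_ir_i\|_a^2\\
&\ge\ \theta\,d_i\ \ge\ \theta\beta^2d_j\ \ge\ \frac{\theta\beta^2\lambda}{\gamma_j}\Big(2a(e,R_jv_j)-\lambda\|v_j\|_j^2\Big).
\end{aligned}\tag{7}
$$

The first inequality uses (4) and (3), the second is (C), and the third is $\|r_j-\lambda v_j\|_j^2\ge0$, expanded by means of (4). Now take expectations. Since $p_k/\gamma_k=1/\Gamma$ and $\sum_kR_kv_k=e$, we get

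$$\|e\|_a^2-E(\|e^+\|_a^2\,|\,u^{(m)})\ \ge\ \frac{\theta\beta^2\lambda}{\Gamma}\Big(2\|e\|_a^2-\lambda\sum_k\|v_k\|_k^2\Big).$$

By (2), the supremum of the bracket over all representations of $e$ is at least $\|e\|_a^2$. Hence $E(\|e^+\|_a^2\,|\,u^{(m)})\le q_\beta\|e\|_a^2$. If $e^{(0)}\neq0$, the case $m=0$ shows that $q_\beta\ge0$, and (6) follows by induction. If $e^{(0)}=0$, all errors vanish.

For b), condition (C) holds with $j_m=i_m$ and $\beta=1$. For a), fix a run of the greedy method and draw the $j_m$ on the side. Then (C) holds for every outcome, and $u^{(m)}$ is not random, so the expectation in (6) can be dropped. $\square$

The proof is complete at this point. The following comments explain it and relate it to the earlier arguments.

- Each of the hypotheses (3), (C), and (2) is used exactly once. The upper stability constant plays no role, and the infimum defining $|||e|||$ need not be attained. We never divide by $\|e\|_a$, and the inequality $\lambda_{\min}\le\Gamma$ comes out of the proof rather than going into it.

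- The test element $\lambda v_j$ is suggested by the extremal case. Suppose that $e$ is an eigenvector of the additive Schwarz operator for the eigenvalue $\lambda$, which means $\sum_kR_kr_k=\lambda e$. Then $v_k=r_k/\lambda$ gives a representation of $e$, and the square discarded in the last step of (7) is zero.

- The proof in [5] rests on the residual inequality
  $$\sum_k\|r_k\|_k^2\ge\lambda_{\min}\|e\|_a^2. \tag{8}$$
  It is obtained there by applying the Cauchy-Schwarz inequality, squaring, taking an infimum, and cancelling a factor $\|e\|_a^2$. In our proof, the last step of (7) and the average that is needed anyway do this work. The content of (8) cannot be avoided by any proof, because the theorem implies it. Indeed, one random-order step from an arbitrary error $e$ gives
  $$\|e\|_a^2-E(\|e^+\|_a^2)=\frac{2\omega}{\Gamma}\sum_k\|r_k\|_k^2-\frac{\omega^2}{\Gamma}\sum_k\frac{\|R_kr_k\|_a^2}{\gamma_k}.$$
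  By b), the left-hand side is at least $\omega(2-\omega)\lambda_{\min}\|e\|_a^2/\Gamma$. Dividing by $2\omega/\Gamma$ and letting $\omega\to0$ yields (8).

- Condition (C) also covers the combined method that was proposed and tested numerically in [5]. In each step, this method draws several fresh independent indices with the probabilities $p_k$ and selects the one with the largest $d_k^{(m)}$. Taking the first draw as $j_m$ gives (6) with $\beta=1$. The same holds for any rule that draws one such index, adds further candidates in an arbitrary way, and selects the best of them. For Kaczmarz methods, see [2], and see [8] for sharper estimates for sampled greedy rules.

## 4. An Example

Let $V=\mathbb R^N$, $N\ge2$, with the Euclidean scalar product, and split it into its coordinate axes with the inherited scalar products. Then $\lambda_{\min}=1$, and we may take $\gamma_k=1$, so that $\Gamma=N$. The residual $r_k$ is the $k$-th coordinate of the error. An update multiplies this coordinate by $1-\omega$, and thus lowers $\|e\|_a^2$ by exactly $\omega(2-\omega)r_k^2$.

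For the random-order iteration, all three inequalities in (7) are equalities, and

$$E(\|e^{(m)}\|_a^2)=\Big(1-\frac{\omega(2-\omega)}{N}\Big)^m\|e^{(0)}\|_a^2.$$

Thus b) is attained for every $m$, every $\omega\in(0,2)$, and every starting vector.

For the Southwell-Schwarz iteration, take $e^{(0)}=(\beta,1,\dots,1)$. The choice $i_0=1$ is admissible and gives

$$\|e^{(1)}\|_a^2=\Big(1-\frac{\beta^2\omega(2-\omega)}{N-1+\beta^2}\Big)\|e^{(0)}\|_a^2.$$

For $\beta=1$, this is equality in a) with $m=1$. For $\beta<1$, the ratio of the actual decrease to the guaranteed one is $N/(N-1+\beta^2)$, which tends to $1$ as $N\to\infty$. Consequently, for no choice of $\beta$ and $\omega$ can the guaranteed relative decrease per step, $1-q_\beta$, be enlarged by a factor greater than $1$ that is independent of the splitting.
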